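\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}
\title{A Short Proof of the Error Scaling Laws for Kernel Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study noiseless kernel classification with Gaussian features under source and capacity conditions. Cui, Loureiro, Krzakala and Zdeborov\'a predicted how fast the misclassification error decays in this model, for the max-margin Support Vector Machine (SVM) and for ridge classification. They expanded a system of self-consistent equations whose validity in infinite dimension is conjectural. We prove both scaling laws directly, with upper and lower bounds that match up to constants, for every capacity $\alpha>1$ and source $r>0$. The proof for the SVM applies one elementary Gaussian inequality three times: once to the leading features, and twice to the samples nearest to the decision boundary. At the two values of the source where the exponents saturate, we find that the power laws carry a logarithmic factor, which we determine.
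\end{abstract}
\maketitle

\section{Introduction and related work}

When the spectrum of a kernel and the coefficients of the target both decay as power laws, the test error is expected to decay as a power of the number of samples. For regression, the link between these three exponents is classical \cite{CDV}. For classification, it was worked out by Cui, Loureiro, Krzakala and Zdeborov\'a \cite{CLKZ} with the methods of statistical physics, and their exponents agree well with experiments on synthetic and real data. The formulas are simple, but the computation behind them is long and partly heuristic. This paper gives a short geometric argument that proves them.

\subsection*{Related works}

\paragraph{Self-consistent equations ---}
The starting point of \cite{CLKZ} is the exact characterization of learning curves in \cite{Loureiro}, a theorem about the regime where the number of samples $n$ and the dimension $p$ are proportional. The authors conjecture that it persists at $p=\infty$. They then expand the coupled equations beyond leading order and, for the SVM, fix a remaining unknown exponent by a matching argument. We know of no earlier rigorous proof of the resulting SVM rate. We use no result of \cite{CLKZ} or \cite{Loureiro}.

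\paragraph{Bounds for max-margin classifiers ---}
General bounds for SVMs \cite{SC,HK} are one-sided, and do not give the exponents of this model (Section \ref{sec:classical}). The works closest to ours in method concern the maximum $\ell_1$-margin classifier with isotropic features and a sparse teacher. Chinot, Kuchelmeister, L\"offler and van de Geer \cite{CKLG} bound its norm by perturbing the teacher into a feasible point, and then control all separators of comparable norm. Stojanovic, Donhauser and Yang \cite{SDY} obtain matching upper and lower bounds by a similar two-stage plan. We borrow this plan. Testing feasibility against nonnegative dual vectors is familiar from Stojnic's treatment of the perceptron capacity \cite{Stojnic}. Restricting attention to a band around the boundary is standard in active learning \cite{BBZ}, and underlies the scaling argument of \cite{PSW}.

\paragraph{Ridge regression and classification ---}
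Our upper bound for ridge is the usual comparison with the population minimizer \cite{CDV,HKZ}. It uses Brillinger's observation that, for Gaussian inputs, a nonlinear link acts as a rescaling plus uncorrelated noise \cite{Brillinger}. Two-sided bounds for the interpolating least-squares classifier, with a teacher supported on one coordinate, appear in \cite{Muthukumar}.

\subsection*{Main contribution}

We prove the two laws stated in \cite{CLKZ}. Section \ref{sec:mm} treats the max-margin SVM, for which
\begin{equation*}
\epsilon_g^{\rm SVM}\asymp n^{-\frac{\alpha\min(r,1/2)}{1+\alpha\min(r,1/2)}}\qquad(r\ne\tfrac12).
\end{equation*}
Section \ref{sec:ridge} treats ridge classification for every decay of the regularization. The best choice gives
\begin{equation*}
\epsilon_g^{\rm ridge}\asymp n^{-\frac{\alpha\min(r,1)}{1+2\alpha\min(r,1)}}\qquad(r\ne1).
\end{equation*}
At $r=\frac12$ and $r=1$ respectively, the exponents remain correct, but a logarithmic factor appears, which we compute. Complete proofs are in the appendices. Their external ingredients are the minimax theorem and textbook probability inequalities; the four main ones are stated in Appendix \ref{app:tools}.

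\section{Setting}

\subsection{Kernel classification}

We use the model of \cite{CLKZ}. The features $\psi^1,\dots,\psi^n$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(\omega_1,\omega_2,\dots)$, and the labels are $y^\mu=\sign(\theta^{\star\top}\psi^\mu)$. The estimator $\hat w$ minimizes the average training loss plus $\lambda w^\top w$. Ridge classification uses the square loss. The max-margin SVM is the limit $\lambda=0^+$ for the hinge loss, that is, the vector of least norm with $y^\mu w^\top\psi^\mu\ge1$ for all $\mu$. It exists because the $\psi^\mu$ are almost surely linearly independent.

\subsection{Source and capacity conditions}

For a capacity $\alpha>1$ and a source $r>0$, the spectrum and the teacher are
\begin{equation}
\omega_k=k^{-\alpha},\qquad \theta^\star_k=k^{-\frac{1+\alpha(2r-1)}{2}} .
\end{equation}
(At $r=0$ the variance $\rho=\theta^{\star\top}\Sigma\theta^\star$ is infinite and the labels are undefined.) Throughout, $c,C$ denote positive constants depending only on $\alpha$ and $r$, and $n$ exceeds such a constant. We write $A\asymp B$ for $cB\le A\le CB$.

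We work in whitened coordinates. Write $\psi^\mu=\Sigma^{1/2}g^\mu$, where $g^\mu$ has independent standard normal entries, and replace $w$ by $v=\Sigma^{1/2}w$. Let $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ be the Euclidean norm and inner product. The penalty and the normalized teacher become
\begin{equation}
\|v\|_\Hk^2=\sum_kk^\alpha v_k^2,\qquad u_k=\rho^{-1/2}k^{-\frac12-\alpha r},\qquad \|u\|=1 .
\end{equation}
Let $\Hk=\{v:\|v\|_\Hk<\infty\}$. For real $d\ge1$, let $V_d$ be the span of the coordinates $k\le d$, so that $\|v\|_\Hk\le d^{\alpha/2}\|v\|$ on $V_d$. The source enters the rates through one sum. For $\nu\in\{\frac12,1\}$, splitting at $k=d$ gives
\begin{equation}\label{eq:sum}
\sum_{k\ge1}u_k^2\min(1,k/d)^{2\alpha\nu}\asymp
\begin{cases}d^{-2\alpha\min(r,\nu)},&r\ne\nu,\\ d^{-2\alpha\nu}\log(ed),&r=\nu.\end{cases}
\end{equation}
The same holds without the term $k=1$, which is comparable to the term $k=2$.

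\subsection{Misclassification error}

By rotation invariance in the plane of $u$ and $v$, the classifier $v$ errs on a fresh sample with probability $\angle(v,u)/\pi$. The quantity studied in \cite{CLKZ} is therefore
\begin{equation}
\epsilon_g=\tfrac1\pi\,\E\,\angle(\hat v,u),\qquad \hat v=\Sigma^{1/2}\hat w .
\end{equation}
Let $Zv\in\R^n$ be the vector of margins, $(Zv)_\mu=y^\mu\ip{g^\mu}{v}$. Since $\sum_kk^{-\alpha}(g_k^\mu)^2<\infty$ almost surely, $Z$ is a linear map on all of $\Hk+\R u$, continuous on $\Hk$. With $v^\perp=v-\ip uv u$ and $t_\mu=|\ip{g^\mu}{u}|$, we have
\begin{equation}\label{eq:split}
Zv=\ip uv\,t+Zv^\perp .
\end{equation}
We often use the following property, for a fixed finite-dimensional subspace $F$ containing $u$:
\begin{equation}\label{eq:indep}
Z|_{F^\perp}\text{ has independent standard Gaussian rows, and is independent of }Z|_F .
\end{equation}
Indeed, $y^\mu$ depends only on the component of $g^\mu$ in $F$, and the other component is symmetric and independent of it.

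\section{Max-margin classification}\label{sec:mm}

\subsection{The effective dimension}

In this notation, with $\one=(1,\dots,1)$, the SVM is
\begin{equation}\label{eq:svm}
\hat v=\mathrm{argmin}\,\{\|v\|_\Hk:\ Zv\ge\one\}.
\end{equation}
Its error is set by a balance between features and samples. The first $d$ features resolve the teacher to the precision
\begin{equation}\label{eq:delta}
\delta(d)=\|u\|_{(d)},\qquad\text{where}\quad\|x\|_{(d)}^2=\sum_k\min(1,k/d)^\alpha x_k^2 .
\end{equation}
About $n\delta(d)$ samples lie within this distance of the boundary, and $d$ features can adjust the margins of about $d$ samples. We thus define $d$ and $\delta$ by
\begin{equation}\label{eq:balance}
d=Ln\,\delta(d),\qquad\delta=\delta(d),
\end{equation}
where $L\ge1$ is an absolute constant fixed in Appendix \ref{app:mm}. There is exactly one solution, because $\delta(\cdot)$ is continuous and nonincreasing with $\delta(1)=1$.

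\subsection{Decay rates for max-margin}

\begin{theorem}\label{thm:mm}
For all $\alpha>1$ and $r>0$, the max-margin SVM satisfies
\begin{equation}\label{eq:mmrate}
\epsilon_g\asymp\delta\asymp\frac dn\asymp
\begin{cases}
n^{-\frac{\alpha\min(r,1/2)}{1+\alpha\min(r,1/2)}},&r\ne\frac12,\\[3pt]
n^{-\frac{\alpha}{2+\alpha}}(\log n)^{\frac1{2+\alpha}},&r=\frac12 .
\end{cases}
\end{equation}
Moreover, $\angle(\hat v,u)\asymp\delta$ with probability at least $1-Ce^{-cd}$.
\end{theorem}

The proof, in Appendix \ref{app:mm}, has three steps.
\begin{enumerate}
\item The teacher, truncated to $V_d$ and divided by $\delta$, can be made feasible by a correction of length at most one in $V_d$. Hence $\|\hat v\|_\Hk\le2d^{\alpha/2}$.
\item With this norm, the component of $\hat v$ along $u$ is too small to give margin one to the samples in a band of width $\delta/6$. The component $\hat v^\perp$ must supply the rest, which bounds the error from below.
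\item In a band of width $C\delta$, every admissible direction for $\hat v^\perp$ lowers the margin of some sample. The component along $u$ must compensate, which bounds the error from above.
\end{enumerate}

\subsection{Comparison to classical rates}\label{sec:classical}

For $r>\frac12$, the general theory of \cite{SC} is evaluated in \cite{CLKZ} to give the exponent $\min(\frac12,\frac{\alpha}{3+\alpha})$, which is smaller than the true exponent $\frac{\alpha}{2+\alpha}$. The sharp distribution-free margin bound \cite{HK} is of order $\|\hat v\|_\Hk^2/n$ times the squared radius of the sample. Inserting the norm estimate of the first step yields $d^\alpha/n$ at best, while the error is $d/n$. The gain comes from the decay of the spectrum: the vectors with $\|v\|\le1$ and $\|v\|_\Hk\le d^{\alpha/2}$ have the Gaussian width of a $d$-dimensional ball (Lemma \ref{lem:width}).

\section{Ridge classification}\label{sec:ridge}

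\subsection{Normal equations}

Since $(y^\mu)^2=1$, the ridge estimator $\hat v$ minimizes $\frac1n\|\one-Zv\|^2+\lambda\|v\|_\Hk^2$. It is characterized by
\begin{equation}\label{eq:normal}
\ip{Zx}{\one-Z\hat v}=n\lambda\sum_kk^\alpha x_k\hat v_k\qquad\text{for all }x\in\Hk .
\end{equation}
We allow any $\lambda\in(0,1]$. This includes the choices $\lambda=n^{-\ell}$, $\ell\ge0$, made in \cite{CLKZ}.

\subsection{Decay rates for ridge classification}

\begin{theorem}\label{thm:ridge}
For all $\alpha>1$ and $r>0$, and uniformly in $\lambda\in(0,1]$, the ridge classifier satisfies
\begin{equation}\label{eq:ridgerate}
\epsilon_g\asymp\beta(\lambda)+\min\Big(1,\frac{1}{\sqrt{n\lambda^{1/\alpha}}}\Big),\qquad
\beta(\lambda)=\begin{cases}\lambda^{\min(r,1)},&r\ne1,\\ \lambda\sqrt{\log(e/\lambda)},&r=1.\end{cases}
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:ridge}. Setting $\lambda=n^{-\ell}$ gives the two regimes of \cite{CLKZ}.

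\paragraph{Effectively regularized regime ---} For $0\le\ell\le\alpha$ and $r\ne1$,
\begin{equation}
\epsilon_g\asymp n^{-\ell\min(r,1)}+n^{-\frac{\alpha-\ell}{2\alpha}}\asymp n^{-\frac12\min\left(2\ell\min(r,1),\frac{\alpha-\ell}{\alpha}\right)} .
\end{equation}
For $r=1$, the first summand is multiplied by $\sqrt{1+\ell\log n}$.

\paragraph{Effectively unregularized regime ---} For $\ell>\alpha$ we get $\epsilon_g\asymp1$, so the error stays bounded away from zero.

\subsection{Optimal rates}

The first term of \eqref{eq:ridgerate} increases with $\lambda$ and the second decreases. For $r\ne1$ they balance at $\lambda=n^{-\ell^\star}$ with $\ell^\star=\alpha/(1+2\alpha\min(r,1))$. For $r=1$ they balance at $\lambda\asymp(n\log n)^{-\alpha/(1+2\alpha)}$. Therefore
\begin{equation}\label{eq:opt}
\inf_{0<\lambda\le1}\epsilon_g\asymp
\begin{cases}
n^{-\frac{\alpha\min(r,1)}{1+2\alpha\min(r,1)}},&r\ne1,\\[3pt]
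n^{-\frac{\alpha}{1+2\alpha}}(\log n)^{\frac1{2+4\alpha}},&r=1.
\end{cases}
\end{equation}

\paragraph{Comparison to max-margin ---} The SVM exponent is always strictly larger. For $r\le\frac12$ this reads $\frac{\alpha r}{1+\alpha r}>\frac{\alpha r}{1+2\alpha r}$. For $r>\frac12$ the ridge exponent is at most $\frac{\alpha}{1+2\alpha}$, which is below $\frac{\alpha}{2+\alpha}$ because $\alpha>1$.

\section{Conclusion}

The exponents of \cite{CLKZ} hold in infinite dimension, and they can be proved without an exact formula for the learning curve. For the SVM, they follow from equating the number of useful features with the number of samples near the boundary. The saturations at $r=\frac12$ and $r=1$ are the two cases $\nu=\frac12$ and $\nu=1$ of the sum \eqref{eq:sum}. Our argument does not give the prefactors. We have also left aside the supplementary discussions of label noise and of the regularized hinge loss in \cite{CLKZ}.

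\begin{thebibliography}{99}
\bibitem{CDV} A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7, 331 (2007).
\bibitem{CLKZ} H. Cui, B. Loureiro, F. Krzakala and L. Zdeborov\'a, Error scaling laws for kernel classification under source and capacity conditions, arXiv:2201.12655.
\bibitem{Loureiro} B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. M\'ezard and L. Zdeborov\'a, Learning curves of generic features maps for realistic datasets with a teacher-student model, NeurIPS (2021).
\bibitem{SC} I. Steinwart and A. Christmann, \emph{Support Vector Machines} (Springer, 2008).
\bibitem{HK} S. Hanneke and A. Kontorovich, Sharp margin-based generalization bounds for realizable SVM, arXiv:2609.17845.
\bibitem{CKLG} G. Chinot, F. Kuchelmeister, M. L\"offler and S. van de Geer, AdaBoost and robust one-bit compressed sensing, arXiv:2105.02083.
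\bibitem{SDY} S. Stojanovic, K. Donhauser and F. Yang, Tight bounds for maximum $\ell_1$-margin classifiers, arXiv:2212.03783.
\bibitem{Stojnic} M. Stojnic, Another look at the Gardner problem, arXiv:1306.3979.
\bibitem{BBZ} M.-F. Balcan, A. Broder and T. Zhang, Margin based active learning, COLT (2007).
\bibitem{PSW} J. Paccolat, S. Spigler and M. Wyart, How isotropic kernels perform on simple invariants, arXiv:2006.09754.
\bibitem{HKZ} D. Hsu, S. Kakade and T. Zhang, Random design analysis of ridge regression, COLT (2012).
\bibitem{Brillinger} D. Brillinger, A generalized linear model with ``Gaussian'' regressor variables, in \emph{A Festschrift for Erich L. Lehmann} (Wadsworth, 1983).
\bibitem{Muthukumar} V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai, Classification vs regression in overparameterized regimes: Does the loss function matter?, arXiv:2005.08054.
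\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces} (Springer, 1991).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{PV} Y. Plan and R. Vershynin, Dimension reduction by random hyperplane tessellations, arXiv:1111.4452.
\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, Lecture Notes in Math. 1317, 84 (1988).
\bibitem{Mendelson} S. Mendelson, Geometric parameters of kernel machines, COLT (2002).
\end{thebibliography}

\appendix

\section{Two Gaussian estimates}\label{app:tools}

Let $G$ have $N$ independent standard Gaussian rows $g^1,\dots,g^N$. Let $T$ be a fixed set of vectors of norm at most $\eta$, and let $\W(T)=\E\sup_{x\in T}\ip{g^1}{x}$ be its Gaussian width. We write $z_+$ for the coordinatewise positive part of $z$, and $\varepsilon_i$ for independent uniform signs. We use the following standard facts \cite{LT,Vershynin}.
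\begin{itemize}
\item \emph{Symmetrization.} For i.i.d.\ $X_i$ and a class of integrable functions $f$, $\E\sup_f\pm\sum_i(f(X_i)-\E f(X_i))\le2\,\E\sup_f\sum_i\varepsilon_if(X_i)$.
\item \emph{Contraction.} For a $1$-Lipschitz $\phi:\R\to\R$ and a bounded $A\subset\R^N$, $\E\sup_{z\in A}\sum_i\varepsilon_i\phi(z_i)\le\E\sup_{z\in A}\sum_i\varepsilon_iz_i$.
\item \emph{Concentration.} A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Ks$ with probability at most $e^{-s^2/2}$.
\item \emph{Chevet's inequality} (needed only for ridge). $\E\sup_{x\in T}\|Gx\|\le\eta\sqrt N+\W(T)$.
\end{itemize}
Infinite dimension causes no difficulty. Our infinite-dimensional processes are continuous in a parameter $v$ of the separable space $\Hk$, so their suprema are increasing limits of suprema over fixed finite sets.

The first lemma is Lemma 2.1 of Plan and Vershynin \cite{PV} with the positive part in place of the absolute value, and we follow their proof. Its second assertion is a form of Gordon's escape theorem \cite{Gordon}.

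\begin{lemma}\label{lem:dev}
For $s>0$, with probability at least $1-2e^{-s^2/2}$,
\begin{equation}\label{eq:dev}
\Big|\frac1N\sum_{i=1}^N\ip{g^i}{x}_+-\frac{\|x\|}{\sqrt{2\pi}}\Big|\le\frac{2\W(T)+s\eta}{\sqrt N}\qquad\text{for all }x\in T .
\end{equation}
In particular, if $T$ consists of unit vectors and $\W(T)\le\sqrt N/20$, then with probability at least $1-2e^{-N/800}$,
\begin{equation}\label{eq:escape}
\|(Gx)_+\|\ge\sqrt N/5\qquad\text{for all }x\in T .
\end{equation}
\end{lemma}

\begin{proof}
We have $\E\ip{g^i}x_+=\|x\|/\sqrt{2\pi}$. By symmetrization and contraction, the largest deviation of either sign has mean at most $\frac2N\E\sup_{x\in T}\ip{\sum_i\varepsilon_ig^i}{x}=2\W(T)/\sqrt N$. It is an $(\eta/\sqrt N)$-Lipschitz function of $G$, so concentration gives \eqref{eq:dev}. For \eqref{eq:escape}, take $s=\sqrt N/20$, note that $\frac1{\sqrt{2\pi}}-\frac3{20}>\frac15$, and apply Cauchy--Schwarz.
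\end{proof}

The second lemma is the usual width estimate for a localized ellipsoid, as in \cite{Mendelson}. Define
\begin{equation*}
B(d,\eta)=\{v:\ \|v\|_\Hk\le d^{\alpha/2},\ \|v\|\le\eta\},\qquad
B_\perp(d,\eta)=\{v^\perp:\ \|v\|_\Hk\le d^{\alpha/2},\ \|v^\perp\|\le\eta\}.
\end{equation*}

\begin{lemma}\label{lem:width}
For all $d\ge1$ and $0<\eta\le1$, both sets have width at most $C\eta^{1-1/\alpha}\sqrt d$.
\end{lemma}

\begin{proof}
Let $P$ be the identity or the map $v\mapsto v^\perp$, respectively. Put $J=\lceil d\eta^{-2/\alpha}\rceil$, and let $\Pi$ be the orthogonal projection onto $PV_J$. With $e_k$ the coordinate vectors,
\[
\ip g{Pv}=\ip{\Pi g}{Pv}+\sum_{k>J}v_k\ip{g}{(1-\Pi)Pe_k},
\]
and each Gaussian variable in the sum has variance at most one. By Cauchy--Schwarz and Jensen's inequality, the width is at most
\[
\eta\sqrt J+d^{\alpha/2}\Big(\sum_{k>J}k^{-\alpha}\Big)^{1/2}\le\Big(\sqrt2+\frac1{\sqrt{\alpha-1}}\Big)\eta^{1-1/\alpha}\sqrt d .\qedhere
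\]
\end{proof}

\section{Rates for the max-margin SVM}\label{app:mm}

We prove Theorem \ref{thm:mm}. By \eqref{eq:sum} with $\nu=\frac12$, the balance \eqref{eq:balance} gives $d^{1+\alpha\min(r,1/2)}\asymp n$ if $r\ne\frac12$, and $d^{2+\alpha}\asymp n^2\log n$ if $r=\frac12$. This yields the order of $\delta=d/(Ln)$ stated in \eqref{eq:mmrate}. In particular $\delta\to0$, and $d$ grows polynomially in $n$.

Here ``with high probability'' means with probability at least $1-Ce^{-cd}$. Angles are bounded and $e^{-cd}=o(\delta)$, so it suffices to prove that $\angle(\hat v,u)\asymp\delta$ with high probability.

\subsection{The norm of the estimator}

We first show that, with high probability,
\begin{equation}\label{eq:norm}
\|\hat v\|_\Hk\le2d^{\alpha/2}.
\end{equation}
Let $u'$ be the projection of $u$ onto $V_d$, and let $v_0=u'/\delta$. The definition \eqref{eq:delta} reads $\delta^2=d^{-\alpha}\|u'\|_\Hk^2+\|u-u'\|^2$. Hence
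\[
\|v_0\|_\Hk\le d^{\alpha/2},\qquad\|v_0^\perp\|\le1,\qquad\ip u{v_0}\ge\frac{1-\delta^2}{\delta}\ge\frac1{2\delta}.
\]
Let $b=\one-Zv_0$ be the vector of missing margins. The space $E=V_d\cap u^\perp$ has dimension $N=\lfloor d\rfloor-1\ge d/2$ and is orthogonal to both $u$ and $v_0$. By \eqref{eq:indep}, $G=Z|_E$ is an $n\times N$ standard Gaussian matrix independent of $b$. It is enough to find $x\in E$ with $\|x\|\le1$ and $Gx\ge b$. Then $v_0+x$ is feasible in \eqref{eq:svm}, and \eqref{eq:norm} follows.

\emph{Little margin is missing.} Let $h\sim\mathcal N(0,I_n)$ be independent of the data, and set $D=\E_h\|(b+h)_+\|$. By \eqref{eq:split},
\[
b_\mu+h_\mu\le\xi_\mu-\frac{t_\mu}{2\delta},\qquad\xi_\mu=1+h_\mu-(Zv_0^\perp)_\mu .
\]
The variable $\xi_\mu$ is Gaussian with mean $1$ and variance at most $2$, and is independent of $t_\mu$. The density of $t_\mu$ is at most $1$. So, given $\xi_\mu$, the right side is positive with probability at most $2\delta|\xi_\mu|$. Therefore
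\[
\E\,e^{(b_\mu+h_\mu)_+^2/8}\le1+2\delta\,\E\,|\xi_\mu|e^{\xi_\mu^2/8}\le e^{C_0\delta}
\]
for an absolute constant $C_0\ge1$. Jensen's inequality and the independence of the samples give $\E e^{D^2/8}\le e^{C_0n\delta}=e^{C_0d/L}$. Fix $L=12800\,C_0$. Markov's inequality gives $\Prob(D^2>d/800)\le e^{-d/12800}$, so $D\le\sqrt N/20$ with high probability.

\emph{The features in $E$ can supply it.} Condition on such a $b$, and let
\[
T=\{p\in\R^n:\ p\ge0,\ \|p\|=1,\ \ip pb\ge0\}.
\]
If $T$ is empty then $b\le0$, and $x=0$ works. Otherwise, every $p\in T$ satisfies $\ip ph\le\ip p{b+h}\le\|(b+h)_+\|$. Averaging over $h$ gives both $\W(T)\le D$ and $\ip pb\le D$. By \eqref{eq:escape} applied to $G^\top$, with high probability
\[
\|G^\top p\|\ge\sqrt N/5\ge\ip pb\qquad\text{for all }p\in T .
\]
By homogeneity $\|G^\top p\|\ge\ip pb$ for all $p\ge0$, the case $\ip pb<0$ being trivial. With $p$ ranging over the probability simplex, the minimax theorem gives
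\[
\max_{\|x\|\le1}\min_p\,\ip p{Gx-b}=\min_p\big(\|G^\top p\|-\ip pb\big)\ge0 .
\]
A maximizer $x$ satisfies $Gx\ge b$. This proves \eqref{eq:norm}.

\subsection{Lower bound on the error}

Write $a=\ip u{\hat v}$ and $\sigma=\|\hat v^\perp\|$. By \eqref{eq:split}, the constraints of the SVM are
\begin{equation}\label{eq:constraints}
at_\mu+(Z\hat v^\perp)_\mu\ge1\qquad\text{for all }\mu .
\end{equation}
The norm $\|\cdot\|_{(d)}$ is bounded both by $d^{-\alpha/2}\|\cdot\|_\Hk$ and by $\|\cdot\|$. Applying it to $au=\hat v-\hat v^\perp$ and using \eqref{eq:norm}, we get
\begin{equation}\label{eq:triangle}
|a|\,\delta\le2+\sigma .
\end{equation}

For a constant $\tau>0$, consider the band $S_\tau=\{\mu:t_\mu\le\tau\delta\}$. Once $\tau\delta\le1$, each sample lies in it with probability at least $\tau\delta/2$. By Chernoff's bound, with high probability,
\begin{equation}\label{eq:band}
|S_\tau|\ge\frac{\tau n\delta}4=\frac{\tau d}{4L}.
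\end{equation}
By \eqref{eq:indep}, given $t$, the rows of $Z|_{u^\perp}$ indexed by $S_\tau$ are independent standard Gaussians. So Lemma \ref{lem:dev} applies to them.

Apply \eqref{eq:dev} to the rows in $S_{1/6}$, with $T=B_\perp(4d,\eta)$ and $s=\sqrt d$. By Lemma \ref{lem:width} and \eqref{eq:band}, with high probability,
\begin{equation}\label{eq:small}
\frac1{|S_{1/6}|}\sum_{\mu\in S_{1/6}}(Zx)_\mu\le C\eta^{1-1/\alpha}<\frac12\qquad\text{for all }x\in B_\perp(4d,\eta),
\end{equation}
where we fix the constant $\eta\in(0,1]$ small enough for the last inequality.

Suppose that $\sigma\le\eta$. Then $\hat v^\perp\in B_\perp(4d,\eta)$ by \eqref{eq:norm}, and $|a|\le3/\delta$ by \eqref{eq:triangle}. So \eqref{eq:constraints} forces $(Z\hat v^\perp)_\mu\ge\frac12$ for every $\mu\in S_{1/6}$, contradicting \eqref{eq:small}. Hence $\sigma>\eta$, and \eqref{eq:triangle} becomes
\begin{equation}\label{eq:lower}
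|a|\,\delta\le(1+2/\eta)\,\sigma .
\end{equation}

\subsection{Upper bound on the error}

Let $T$ be the set of unit vectors in $B_\perp(4d/\eta^2,1)$. By \eqref{eq:norm} and $\sigma>\eta$, it contains $-\hat v^\perp/\sigma$. By Lemma \ref{lem:width}, $\W(T)\le C\sqrt d$. So by \eqref{eq:band} we can fix a constant $\tau$ such that $\W(T)\le\sqrt{|S_\tau|}/20$ with high probability.

Apply \eqref{eq:escape} to the rows in $S_\tau$. With high probability, each $x\in T$ has $(Zx)_\mu\ge\frac15$ for some $\mu\in S_\tau$. Thus some $\mu\in S_\tau$ has $(Z\hat v^\perp)_\mu\le-\sigma/5$. For this sample, \eqref{eq:constraints} shows that $a>0$ and
\begin{equation}\label{eq:upper}
a\tau\delta\ge at_\mu\ge1+\sigma/5 .
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, the angle between $\hat v$ and $u$ is acute, and its tangent $\sigma/a$ lies between $\delta/(1+2/\eta)$ and $5\tau\delta$. This proves Theorem \ref{thm:mm}. \qed

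\begin{remark}
The last two steps use only the constraints and \eqref{eq:norm}, in which $2$ could be any constant. So every separator whose margin is within a fixed factor of the maximum has the same error rate.
\end{remark}

\section{Rates for ridge classification}\label{app:ridge}

We prove Theorem \ref{thm:ridge}. In this appendix $\hat v$ is the ridge estimator, $\sigma=\|\hat v^\perp\|$, and $d=\min(\lambda^{-1/\alpha},n)\ge1$. The claim is that $\epsilon_g\asymp\beta(\lambda)+\sqrt{d/n}$.

\subsection{The norm of the estimator}

We apply \eqref{eq:escape} twice to the array $(g_k^\mu)$. Both conclusions hold on an event $\mathcal E$ that does not depend on $\lambda$ and has probability at least $1-Ce^{-cn}$.

First use the $n$ rows and the unit vectors of $B(c_1n,1)$. By Lemma \ref{lem:width}, their width is at most $\sqrt n/20$ for a small constant $c_1$. The labels do not affect $\|Zx\|$, so every unit vector $x\in\Hk$ satisfies $\|Zx\|\ge\sqrt n/5$ or $\|x\|_\Hk>(c_1n)^{\alpha/2}$. Hence
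\begin{equation}\label{eq:coercive}
\|x\|^2\le C\big(n^{-1}\|Zx\|^2+n^{-\alpha}\|x\|_\Hk^2\big)\qquad\text{for all }x\in\Hk .
\end{equation}
Next use the first $400n$ columns and the unit sphere of $\R^n$, whose width is at most $\sqrt n$. The $n$ singular values of this block are then at least $4\sqrt n$. So some $v_0\in V_{400n}$ with $\|v_0\|\le1$ interpolates the labels, that is, $Zv_0=\one$.

Comparing the objective at $\hat v$ and at $v_0$ gives $\|\hat v\|_\Hk\le(400n)^{\alpha/2}$. Comparing it at $\hat v$ and at $0$ gives $\|\hat v\|_\Hk\le\lambda^{-1/2}$ and $\|Z\hat v\|\le2\sqrt n$. Together with \eqref{eq:coercive}, this shows that on $\mathcal E$
\begin{equation}\label{eq:apriori}
\|\hat v\|_\Hk\le(400d)^{\alpha/2},\qquad\|\hat v\|\le C .
\end{equation}

\subsection{Lower bound from the variance}

We show that
\begin{equation}\label{eq:variance}
\epsilon_g\ge c\sqrt{d/n},
\end{equation}
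by testing \eqref{eq:normal} against a vector that cancels the component of $\hat v$ along $u$. Let
\[
E=\Big\{x\in V_{5d}:\ \ip xu=0,\ \sum_kk^\alpha x_ku_k=0\Big\},\qquad G=Z|_E .
\]
Then $\dim E\ge5d-3\ge d+1$, and by \eqref{eq:indep} the matrix $G$ is standard Gaussian and independent of $t$. Let $\zeta$ be the component of $\one$ orthogonal to $t$. By the law of large numbers, $\|\zeta\|^2/n\to1-2/\pi>0$.

Given $t$, the vectors $G^\top t$ and $G^\top\zeta$ are independent isotropic Gaussians in $E$. Let $x$ be the component of $G^\top\zeta$ orthogonal to $G^\top t$, normalized to unit length. Then
\[
\ip{Zx}t=0,\qquad\ip{Zx}\one=\ip x{G^\top\zeta}=\|\zeta\|\,\chi,
\]
where $\chi^2$ is chi-square with $j=\dim E-1\ge d$ degrees of freedom. Chernoff's bound $\Prob(\chi^2\le\kappa j)\le(e\kappa)^{j/2}$, with a small constant $\kappa$, shows that $\ip{Zx}\one\ge c\sqrt{nd}$ with probability at least $0.9$.

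Insert $x$ and $\hat v=\ip u{\hat v}u+\hat v^\perp$ into \eqref{eq:normal}. The multiple of $u$ drops out of both sides. Since $\lambda k^\alpha\le5^\alpha$ for $k\le5d$, we obtain
\begin{equation}\label{eq:test}
c\sqrt{nd}\le\ip{Zx}{\one}=\ip{Zx}{Z\hat v^\perp}+n\lambda\sum_kk^\alpha x_k\hat v_k^\perp\le\|Zx\|\,\|Z\hat v^\perp\|+5^\alpha n\sigma .
\end{equation}
Let $\eta=\gamma\sqrt{d/n}\le\gamma$, with $\gamma\in(0,1]$ to be chosen. By Chevet's inequality, Lemma \ref{lem:width} and Markov's inequality, each of the bounds
\[
\sup_{z\in B_\perp(5d,1)}\|Zz\|\le C\sqrt n,\qquad\sup_{z\in B_\perp(400d,\eta)}\|Zz\|\le C\gamma^{1-1/\alpha}\sqrt d
\]
holds with probability at least $0.9$, with $C$ independent of $\gamma$. So these two bounds, \eqref{eq:test} and $\mathcal E$ hold together with probability at least $\frac12$.

The first bound applies to $x$. If $\sigma\le\eta$, the second applies to $\hat v^\perp$ by \eqref{eq:apriori}, and \eqref{eq:test} gives $c\le C\gamma^{1-1/\alpha}$. This is false for a small constant $\gamma$. Hence, with probability at least $\frac12$, we have $\sigma>\eta$ and $\angle(\hat v,u)\ge\sigma/\|\hat v\|\ge c\sqrt{d/n}$. This proves \eqref{eq:variance}. Since $\epsilon_g$ and $\beta$ are bounded, it also proves the theorem when $d=n$.

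\subsection{Comparison with the population minimizer}

Now let $d=\lambda^{-1/\alpha}\le n$. Put $f_k=1/(1+\lambda k^\alpha)$, so that $\sum_kf_k\le Cd$, and define $\bar v\in\Hk$ by $\bar v_k=\sqrt{2/\pi}\,f_ku_k$. Note that $c\le\bar v_1\le\|\bar v\|\le1$. Since $\E[y^\mu g_k^\mu]=\sqrt{2/\pi}\,u_k$, the variables
\[
\xi_k=\frac1n\sum_\mu g_k^\mu\big(y^\mu-\ip{g^\mu}{\bar v}\big)-\lambda k^\alpha\bar v_k
\]
are centered. Their variance is at most $(2+6\|\bar v\|^2)/n\le8/n$.

Take $x=\hat v-\bar v$. On $\mathcal E$, we use \eqref{eq:coercive} with $n^{-\alpha}\le\lambda$, then \eqref{eq:normal}, then Cauchy--Schwarz:
\[
c\sum_k\frac{x_k^2}{f_k}\le\frac1n\|Zx\|^2+\lambda\|x\|_\Hk^2=\sum_k\xi_kx_k\le\Big(\sum_kf_k\xi_k^2\Big)^{1/2}\Big(\sum_k\frac{x_k^2}{f_k}\Big)^{1/2}.
\]
So $\|x\|^2\le C\sum_kf_k\xi_k^2$ on $\mathcal E$, and the right side has mean at most $Cd/n$. We also have $\angle(\hat v,\bar v)\le\pi\|x\|/\|\bar v\|$. The triangle inequality for angles now gives
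\[
|\pi\epsilon_g-\angle(\bar v,u)|\le\E\,\angle(\hat v,\bar v)\le C\sqrt{d/n}+\pi\,\Prob(\mathcal E^c)\le C\sqrt{d/n}.
\]
This bounds $\epsilon_g$ from above. With \eqref{eq:variance}, it also gives $\angle(\bar v,u)\le C\epsilon_g$. Therefore
\begin{equation}\label{eq:biasvar}
\epsilon_g\asymp\angle(\bar v,u)+\sqrt{d/n}.
\end{equation}

It remains to evaluate a deterministic angle. It is acute and $\|\bar v\|\asymp1$, so $\angle(\bar v,u)\asymp\|\bar v^\perp\|$. The quantity $\frac\pi2\|\bar v^\perp\|^2$ is the variance of $f_k$ under the probability weights $u_k^2$:
\[
\frac\pi2\|\bar v^\perp\|^2=\min_{z\in\R}\sum_ku_k^2(f_k-z)^2=\sum_{j<k}u_j^2u_k^2(f_j-f_k)^2 .
\]
Taking $z=f_1$ in the first expression, and keeping only $j=1$ in the second, shows that $\|\bar v^\perp\|^2\asymp\sum_{k\ge2}u_k^2(f_1-f_k)^2$. For $k\ge2$,
\[
f_1-f_k=\frac{\lambda(k^\alpha-1)}{(1+\lambda)(1+\lambda k^\alpha)}\asymp\min(1,k/d)^\alpha .
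\]
So \eqref{eq:sum} with $\nu=1$ gives $\angle(\bar v,u)\asymp\beta(\lambda)$. With \eqref{eq:biasvar}, this proves Theorem \ref{thm:ridge}. \qed

\end{document}
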